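# Linear Bandits on Polyhedral Sets: Optimal Regret and the Degree of the Optimal Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic linear bandits whose arms form a bounded polyhedron in $\mathbb R^N$. When the best vertex beats the others by $\Delta$, the best general regret bound is of order $(N\log T+N^2)/\Delta$. We determine how much of the quadratic term is needed. The answer depends on the number $D$ of edges at the optimal vertex. For small gaps and long horizons the minimax regret is, up to absolute constants,
$$\frac N\Delta\Big(\log(T\Delta^2)+\sqrt{N\ell}\Big),\qquad \ell=\min\{N,\log(eD/N)\}.$$
For a nondegenerate linear program the second term is therefore $N^{3/2}/\Delta$, however many vertices and facets there are. The exponent $3/2$ is necessary even on a simple polytope with $2N+1$ inequalities. Degenerate polytopes with $O(N\log N)$ inequalities force exponents arbitrarily close to $2$. For nondegenerate programs with $M$ inequalities we also give an algorithm that solves $\mathrm{poly}(M,\log T)$ linear programs in total and has regret $O\big((N\log T+N^{3/2}\log(M/\Delta))/\Delta\big)$.

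## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a point from a known set and observes a noisy value of an unknown linear function at that point. When the set is defined by capacity or budget constraints, the learner is solving a linear program whose objective must be learned. The optimum is then a vertex, separated from the other vertices by a gap $\Delta$, and the regret can be logarithmic in the horizon $T$.

The difficulty is the dependence on the dimension $N$. Treating vertices as unrelated arms gives a bound proportional to their number, which may be exponential [2]. Hanawal, Leshem and Saligrama [1] set out to obtain logarithmic regret that is linear in $N$, using an efficient algorithm. They exploit the stability of the optimal vertex under small changes of the objective. Their bounds have the form $O(N\log T)$, with constants that absorb both the gap and the shape of the polyhedron.

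Once these constants are made explicit, two costs appear. Remaining confident in the optimal vertex costs $N\log T/\Delta$. Finding that vertex costs up to $N^2/\Delta$ in the known bounds, and this is the larger term until $T$ is exponential in $N$.

We determine the second cost. It is governed by the *degree* $D$ of the optimal vertex, and for nondegenerate programs it is $\Theta(N^{3/2}/\Delta)$. Table 1 summarizes the results.

| Optimal vertex | Inequalities | Lower bound | Upper bound |
|---|---|---|---|
| degree at most $D$ | any number | $N^{3/2}\sqrt\ell$ | $N^{3/2}\sqrt\ell$ |
| nondegenerate | any number | $N^{3/2}$ | $N^{3/2}$ |
| nondegenerate | $M\ge 2N+1$ | $N^{3/2}/\sqrt{\log N}$ | $N^{3/2}\log(M/\Delta)$, efficiently |
| arbitrary | $O_\eta(N\log N)$ | $N^{2-\eta}$ | $N^2$ (known) |

*Table 1: The coefficient of $1/\Delta$ in the part of the regret that does not grow with $T$.*

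The exponent has a short explanation. At a nondegenerate vertex, the arms within $\Delta$ of optimal form a simplex. The arms within $k\Delta$ of optimal lie in its $k$-fold dilation. Up to a logarithm, halving $k$ then costs $(N/\Delta)\min\{k,N/k\}$, which is largest at $k=\sqrt N$. For the lower bounds we construct polytopes in which exponentially many vertices are in this worst position at once.

**Related Work:** Optimistic algorithms have regret of order $N^2/\Delta$ times logarithmic factors [3, 4]. Phased elimination [5, Ch. 22] separates the two costs, and its second term is $N\min\{N,\log|\mathcal E|\}/\Delta$, where $\mathcal E$ is the vertex set. This is quadratic whenever there are exponentially many vertices.

The closest work is that of Wagenmaker, Katz-Samuels and Jamieson [6]. They replace the union bound by the Gaussian width of the near-optimal arms, and their bound divides the largest squared width by the smallest gap. We also use Gaussian widths, and bound them at each scale through the edges at the optimum. We know of no earlier subquadratic bound for all nondegenerate programs, and no lower bound in terms of the degree.

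The exact coefficient of $\log T$ on a fixed instance is known [7, 8], but it does not determine the second cost. The gap-free rate $O(N\sqrt T)$, which our main bound includes, was obtained by Wang [9] and, efficiently, by Gopalan [10].

We borrow several tools:

- Charging an estimation failure at the scale where it occurs comes from [11, 9].
- Our exploration sets are volumetric spanners [12], obtained by the exchange argument of [13].
- Lemma 2 is a version of Bellec's bound on localized Gaussian width [14].
- The linear program in Section 4 is modeled on affine decision rules [16].
- Adjacency between arms has been used in unimodal bandits [17] and in best-arm identification [18].
- The mixture inequality in Lemma 1 is from online regression [19].
- The polytopes of Section 6 are related to best-response polytopes of symmetric games [20] and to decoding polytopes [21].

Section 2 fixes the model. Section 3 gives the lower bounds and a matching algorithm, and Section 4 gives the efficient algorithm. Both algorithms are analyzed in Section 5. Section 6 constructs hard polytopes with few inequalities. The lemmas are proved in the appendix.

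## 2 Problem formulation

The arm set $\mathcal C=\{x\in\mathbb R^N:Ax\le b\}$ is bounded and has nonempty interior. The matrix $A$ has $M$ nonzero rows $a_j'$, and $s_j(x)=b_j-a_j'x$ is the slack of row $j$. In round $t$ the learner plays $x_t\in\mathcal C$ and observes $r_t=\theta'x_t+\nu_t$. Given the past and $x_t$, the noise satisfies $\mathbb E e^{\lambda\nu_t}\le e^{\lambda^2/2}$ for all $\lambda$. Our lower bounds use independent standard Gaussian noise.

The learner knows $\mathcal C$ and $T\ge2$. Its expected regret is
$$R_T=\mathbb E\sum_{t\le T}g(x_t),\qquad g(x)=g_\theta(x)=\max_{y\in\mathcal C}\theta'(y-x).$$

We call $(\mathcal C,\theta)$ an *$(N,D,\Delta)$-instance* if:

- $g\le1$ on $\mathcal C$;
- there is a unique optimal vertex $x^*$, and $g\ge\Delta$ at every other vertex;
- at most $D$ edges of $\mathcal C$ meet at $x^*$.

Always $D\ge N$. A vertex is *nondegenerate* if exactly $N$ rows are tight at it, in which case it has $N$ edges. The polytope is *simple* if all its vertices are nondegenerate.

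We use two elementary facts. First, a face that misses $x^*$ is a convex hull of other vertices. Hence, for $x\in\mathcal C$,
$$s_j(x^*)>0\ \text{ and }\ s_j(x)=0\quad\Longrightarrow\quad g(x)\ge\Delta. \tag{1}$$
Second, the edges at $x^*$ generate the cone of feasible directions. Let $y_i$ be the point on the $i$th edge with $g(y_i)=\Delta/2$. Then every $x\in\mathcal C$ can be written as
$$x-x^*=\sum_i\lambda_i(y_i-x^*),\qquad\lambda_i\ge0,\qquad\sum_i\lambda_i=2g(x)/\Delta. \tag{2}$$

The symbol $\lesssim$ hides absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm. We write $G$ for a standard Gaussian vector and $w(\mathcal K)=\mathbb E\sup_{p\in\mathcal K}G'p$ for the Gaussian width.

## 3 Main results

Put $\ell=\min\{N,\log(eD/N)\}$ and
$$\Psi=\min\Big\{N\sqrt T,\ \frac N\Delta\big(\log(e+T\Delta^2)+\sqrt{N\ell}\big)\Big\}.$$

### 3.1 Lower Bound

**Theorem 1.** *There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $D\ge N$, $0<\Delta\le c_0\sqrt{\ell/N}$ and $T\ge N^2$. There is a polytope on which every policy has $R_T\ge c_0\Psi$ for some $(N,D,\Delta)$-instance. For $D=N$ the polytope is simple.*

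The polytopes in this theorem may have very many facets. The next result shows that a short description does not improve the exponents.

**Theorem 2.**

*(a) For all large $N$ there is a simple polytope in $\mathbb R^N$, given by $2N+1$ inequalities, with the following property. If $\Delta\le c_0/\sqrt{N\log N}$ and $T\ge N^2$, then every policy has, on some instance with gap at least $\Delta$,*
$$R_T\ge c_0\min\Big\{N\sqrt T,\ \frac{N^{3/2}}{\Delta\sqrt{\log N}}\Big\}.$$

*(b) For every $\eta>0$ and infinitely many $N$ there is a polytope in $\mathbb R^N$, given by $O_\eta(N\log N)$ inequalities, with the following property. If $\Delta\le N^{-\eta}$ and $T\ge N^2/\Delta^2$, then every policy has $R_T\ge N^{2-\eta}/\Delta$ on some instance with gap at least $\Delta$.*

Both theorems reduce to geometry. Let $\mathcal C$ lie in the unit ball and let $\mu\ge1$. A *$(\gamma,a,\mu)$-family* is a finite set $\Phi$ of at least $2e^\mu$ vectors in the unit ball such that:

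- each $\phi\in\Phi$ has a unique optimal vertex, with gap at least $\gamma$;
- $g_\phi+g_\psi\ge2a$ on $\mathcal C$ for all distinct $\phi,\psi\in\Phi$.

**Lemma 1.** *Let $\Phi$ be a $(\gamma,a,\mu)$-family.*

*(a) Let $\Delta\le\gamma/2$ and $T\ge4\mu^2$. For every policy, some positive multiple $\theta$ of a member of $\Phi$ has $g_\theta\le1$, gap at least $\Delta$, and*
$$R_T\ge\frac a8\min\{\mu^2\gamma/\Delta,\ \mu\sqrt T\}.$$

*(b) If the optimal vertex of every member of $\Phi$ is nondegenerate, then a small change of $b$ makes $\mathcal C$ simple and leaves $\Phi$ a $(\gamma/2,a/2,\mu)$-family.*

**Proof of Theorem 1.** Let $n=N-1$. By Hoeffding's inequality and greedy selection, there is a set $\mathcal V\subset\{\pm n^{-1/2}\}^n$ of size at least $e^{n/8}$ with $v'w\le1/2$ for distinct $v,w\in\mathcal V$. We attach a shallow cone to each of its points.

*Step 1: the polytope.* Let $0<\gamma\le1/4$. Let $U\subset\mathbb R^n$ be a finite set of vectors of norm at most $1/8$, with $0$ in the interior of $\operatorname{conv}U$. Suppose that
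$$4\gamma(w-v+u)\in\operatorname{conv}U\qquad\text{for all }v,w\in\mathcal V,\ u\in U\cup\{0\}. \tag{3}$$
Let $\mathcal C\subset\mathbb R\times\mathbb R^n$ be the convex hull of the points
$$p_v=(0,v),\qquad p_{v,u}=(-\gamma-v'u,\ v+u)\qquad(v\in\mathcal V,\ u\in U).$$

Take $\phi_v=(1,v)$ and put $g_v(x_0,x)=1-x_0-v'x$. Then $g_v(p_v)=0$ and $g_v(p_{v,u})=\gamma$. For $w\ne v$ we have $g_v(p_w)\ge1/2$ and
$$g_v(p_{w,u})=1-v'w+\gamma+(w-v)'u\ge1/4.$$
So $p_v$ is optimal for $\phi_v$ with gap at least $\gamma$. Also $g_v+g_w\ge1/4$ at every generating point, and hence on $\mathcal C$.

Use $(g_v,x-v)$ as affine coordinates centered at $p_v$. The point $p_{v,u}$ becomes $(\gamma,u)$, so $\mathcal C$ has interior. A generating point attached to $w\neq v$ becomes $(t,w-v+u)$ with $t\ge1/4$ and $u\in U\cup\{0\}$. By (3), it lies in the cone generated by the points $(\gamma,u)$. Thus $p_v$ has at most $|U|$ edges.

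After halving $\mathcal C$ and the $\phi_v$, we have a $(\gamma/4,\,1/32,\,n/8-1)$-family.

*Step 2: the choice of $U$.* If $D<5N$, put $\beta=1/(32n)$ and
$$U=\{-\beta\mathbf 1\}\cup\{-\beta\mathbf 1+e_j/16:j\le n\}.$$
Then $|U|=N$ and $\operatorname{conv}U=\{z:z\ge-\beta\mathbf 1,\ \mathbf 1'z\le1/32\}$. The coordinates of $w-v+u$ are at least $-3/\sqrt n$, and their sum is at most $3\sqrt n$. So (3) holds with $\gamma=1/(384\sqrt n)$. Each $p_v$ has $N$ edges and therefore lies on exactly $N$ facets. Lemma 1(b), applied to the facet description, makes the polytope simple.

If $D\ge5N$, let $d=\min\{n,\lfloor\log_5(D/N)\rfloor\}$, so that $d\gtrsim\ell$. Split the coordinates into $B=\lceil n/d\rceil$ blocks of size at most $d$. In each block take a $1/2$-net of the unit sphere with at most $5^d$ points, and scale it by $1/8$. Let $U$ be the union of these nets, so $|U|\le D$. The convex hull of each scaled net contains the ball of radius $1/16$ in its block. Hence $\operatorname{conv}U$ contains the ball of radius $1/(16\sqrt B)$, and (3) holds with $\gamma=1/(192\sqrt B)$.

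In both cases $\gamma\gtrsim\sqrt{\ell/N}$. Lemma 1(a) gives
$$R_T\gtrsim\min\{N\sqrt T,\ N^{3/2}\sqrt\ell/\Delta\}.$$
This proves the theorem when $\log(e+T\Delta^2)\le\sqrt{N\ell}$.

*Step 3: very long horizons.* Otherwise we use the standard argument on the simplex $\operatorname{conv}(0,e_1,\dots,e_N)$. Let $\theta^0=-\Delta\mathbf 1$ and $\theta^i=\theta^0+2\Delta e_i$. Let $R$ be the largest regret of the policy on these instances.

Under $\theta^0$, some $i$ has $\mathbb E\sum_tx_{t,i}\le R/(N\Delta)$. The Kullback–Leibler divergence between the laws of the history under $\theta^0$ and $\theta^i$ is then at most $\rho:=2\Delta R/N$. The event $\sum_tx_{t,i}>T/2$ costs at least $T\Delta/2$ under $\theta^0$, and its complement costs at least that much under $\theta^i$.

The Bretagnolle–Huber inequality [5, Thm. 14.2] gives $2R\ge(T\Delta/4)e^{-\rho}$. Hence $e^{2\rho}\ge\rho e^\rho\ge T\Delta^2/(4N)$. Since $\log(e+T\Delta^2)\ge\sqrt N$ and $N$ is large, $R\gtrsim(N/\Delta)\log(e+T\Delta^2)$. ∎

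### 3.2 Algorithm

Our policy, Cut-and-Commit (CC), maintains a convex set of candidate arms. It keeps the initial segment of every edge at $x^*$, even after the far endpoint has been discarded. This is what allows us to use (2).

> **Algorithm CC.** Set $\mathcal C_0=\mathcal C$. In cycle $m=0,1,\dots$, with $\varepsilon_m=2^{-m}$:
>
> 1. **Test.** Let $F$ be the set of rows of $A$ that are tight at some point of $\mathcal C_m$. If the equations $s_j(x)=0$, $j\in F$, have a unique solution and it lies in $\mathcal C_m$, return it and play it in all remaining rounds.
> 2. **Design.** Choose $z_1,\dots,z_{2N}\in\mathcal C_m$ to maximize the determinant of $V=\sum_iz_iz_i'$. Set
> $$\mathcal K_m=V^{-1/2}\mathcal C_m,\qquad\delta_m=\frac1{2+T\varepsilon_m^2},\qquad\beta_m=C_0\Big(w(\mathcal K_m)+\sqrt{\log(2/\delta_m)}\Big).$$
> 3. **Exploration.** Play each $z_i$ exactly $n_m=\lceil(8\beta_m/\varepsilon_m)^2\rceil$ times. Let $\hat\theta$ be the least squares estimate from these plays.
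> 4. **Cut.** Set $\mathcal C_{m+1}=\{x\in\mathcal C_m:\max_{y\in\mathcal C_m}\hat\theta'(y-x)\le3\varepsilon_m/8\}$.

Here $C_0\ge1$ is the absolute constant in (6) below. Every $\mathcal C_m$ has nonempty interior, so $V$ is invertible. The policy is not told $D$ or $\Delta$.

**Theorem 3.** *On every $(N,D,\Delta)$-instance and for every $T$, $R_T(\mathrm{CC})\lesssim\Psi$.*

Thus $\Psi$ is the minimax rate throughout the range of Theorem 1. The bound also tolerates mild degeneracy. If $N+d$ rows are tight at $x^*$, then $D\le\binom{N+d}{d+1}$, so $\ell\lesssim(d+1)\log(N+d)$.

## 4 Efficient Algorithm

The design step of CC is a nonconvex problem. To replace it, we want a short list of arms that does the job of the unknown edge points $y_i$. Such a list can be found by solving the following program in the variables $k$, $c_j\ge0$ and $P_j,Q_j\in\mathbb R^N$, for $j\le M$:
$$\min k\quad\text{subject to}\quad P_j,Q_j\in c_j\mathcal C_m,\qquad\sum_j(Q_j-P_j)a_j'=I,\qquad\max_{x\in\mathcal C_m}\sum_jc_js_j(x)\le k. \tag{4}$$

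This is a linear program. The first constraint multiplies the right-hand sides defining $\mathcal C_m$ by $c_j$, and the last becomes linear by duality. It is feasible because $A$ has rank $N$ and $\mathcal C_m$ has interior.

For $c_j>0$ put $p_j=P_j/c_j$ and $q_j=Q_j/c_j$. These are arms in $\mathcal C_m$. Since $c_j=0$ forces $P_j=Q_j=0$, we have
$$x-y=\sum_{j:c_j>0}c_j\big(s_j(x)-s_j(y)\big)(p_j-q_j)\qquad\text{for all }x,y. \tag{5}$$

> **Design$(\delta)$.** Solve (4). Initialize $z_1,\dots,z_{2N}$ as two copies of a 2-approximate barycentric spanner of $\mathcal C_m$. With $V=\sum_iz_iz_i'$, repeat:
>
> 1. Draw $H=\lceil4\log(18N^2/\delta)\rceil$ fresh Gaussian vectors $G_i$. List a maximizer and a minimizer of each $G_i'V^{-1/2}x$ over $\mathcal C_m$, together with all $p_j$ and $q_j$.
> 2. If a listed point $x$ has $x'V^{-1}x>4$, substitute it for the $z_i$ with the smallest $z_i'V^{-1}z_i$. Otherwise stop.
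>
> Return the $z_i$ and $\beta_m=C_1\min\{k,\sqrt N\}\sqrt{\log(2M/\delta)}$, where $C_1$ is a large absolute constant.

A 2-approximate barycentric spanner is a basis of arms in which every arm has coefficients in $[-2,2]$. It can be computed with $O(N^2\log N)$ linear programs [15].

Running this design with $\delta=1/T$ would multiply $N^{3/2}$ by $\log T$. We avoid that by searching at moderate confidence and then checking the answer against its $N$ neighbors.

> **Algorithm CC-LP.** Let $\Lambda=3\log T$. In stage $i=0,1,\dots$, with $\tau=\tau_i=M^{2^i}$:
>
> 1. **Search.** Run CC from the start, using Design$(\tau^{-8})$ as step 2, until the test returns a vertex $\hat x$. End the stage if the test fails in a cycle with $\varepsilon_m<1/\tau$, or if $\hat x$ is degenerate.
> 2. **Check.** For each neighbor $u$ of $\hat x$ in turn, play the pair $(\hat x,u)$ repeatedly. Declare $u$ beaten once the average reward difference over the first $n$ pairs exceeds $2\sqrt{\Lambda/n}$. End the stage if this has not happened after $\lceil16\Lambda\tau^2\rceil$ pairs.
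> 3. **Exploitation.** If all neighbors are beaten, play $\hat x$ in all remaining rounds.
>
> If a stage with $\tau\ge T$ ends without reaching step 3, play any fixed arm from then on.

**Theorem 4.** *CC-LP solves $\mathrm{poly}(M,\log T)$ linear programs, each with $\mathrm{poly}(M,\log T)$ variables and constraints. Apart from accumulating rewards and checking thresholds, it uses $\mathrm{poly}(M,\log T)$ further real arithmetic and matrix operations. If $x^*$ is nondegenerate, then*
$$R_T(\text{CC-LP})\lesssim\frac{N\log T+N^{3/2}\log(M/\Delta)}{\Delta}.$$

By Theorem 2(a), no policy of any running time improves the exponent $3/2$, even for $M=2N+1$.

## 5 Regret Analysis

We first collect what the two algorithms have in common.

**Exchanges.** The numbers $z_i'V^{-1}z_i$ sum to $N$, so the smallest is at most $1/2$. Removing that arm and adding $x$ multiplies $\det V$ by at least $\frac12(1+x'V^{-1}x)$. In CC the determinant is maximal, so $\mathcal K_m$ lies in the unit ball.

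**Estimation error.** Condition on the past and on the design of cycle $m$. The vector $\xi=\sqrt{n_m}\,V^{1/2}(\hat\theta-\theta)$ satisfies $\mathbb Ee^{p'\xi}\le e^{\|p\|^2/2}$ for all $p$. We use Talagrand's comparison theorem [22, Thms. 8.5.5 and 8.6.1]. For such a vector and any set $\mathcal K$ in a ball of radius $r$, it gives, with probability at least $1-\delta$,
$$\sup_{p,q\in\mathcal K}\xi'(p-q)\le C_0\Big(w(\mathcal K)+r\sqrt{\log(2/\delta)}\Big). \tag{6}$$

Call cycle $m$ *accurate* if $(\hat\theta-\theta)'(x-y)\le\varepsilon_m/8$ for all $x,y\in\mathcal C_m$. This holds whenever the left side of (6), for $\mathcal K=\mathcal K_m$, is at most $\beta_m$.

**The candidate sets.** Suppose all cycles before $m$ are accurate. Induction on the cut step gives
$$\{x\in\mathcal C:g(x)\le\varepsilon_m/2\}\subset\mathcal C_m\subset\{x\in\mathcal C:g(x)\le\varepsilon_m\}. \tag{7}$$
In particular, $F$ contains all rows tight at $x^*$, so the test can return only $x^*$. If $\varepsilon_m<\Delta$, then by (1) the set $F$ contains no other row, and the test does return $x^*$.

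Exploration therefore takes place only if $\varepsilon_m\ge\Delta$. In that case all $y_i$ lie in $\mathcal C_m$, and for $x\in\mathcal C_m$ the representation (2) has
$$\sum_i\lambda_i\le k_m:=2\varepsilon_m/\Delta. \tag{8}$$

**Lemma 2.** *In CC, if all earlier cycles are accurate and $\varepsilon_m\ge\Delta$, then*
$$w(\mathcal K_m)^2\lesssim\min\{N,\ k_m^2\log(e+D/k_m^2)\}.$$

**Lemma 3.** *Design$(\delta)$ makes at most $2N\log(4N)$ substitutions, and the resulting cycle is accurate with conditional probability at least $1-\delta$. If $x^*$ is nondegenerate, all earlier cycles are accurate and $\varepsilon_m\ge\Delta$, then the value of (4) is at most $k_m$.*

### 5.1 Regret of CC

**Failure regret:** Cycle $m$ is the first inaccurate cycle with probability at most $\delta_m$. All later plays then lie in $\mathcal C_m$, so by (7) they cost at most $T\varepsilon_m$. The expected cost is at most $T\varepsilon_m\delta_m\le1/\varepsilon_m$.

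**Exploration regret:** If the earlier cycles are accurate, cycle $m$ costs at most $2Nn_m\varepsilon_m\lesssim N\beta_m^2/\varepsilon_m$. If every cycle is accurate, the final exploitation costs nothing. By Lemma 2,
$$R_T\lesssim N\sum_{\varepsilon_m\ge\Delta}\frac{\log(4+2T\varepsilon_m^2)}{\varepsilon_m}+\frac N\Delta\sum_{\varepsilon_m\ge\Delta}\min\Big\{\frac N{k_m},\ k_m\log\Big(e+\frac D{k_m^2}\Big)\Big\}.$$

The first term is $\lesssim(N/\Delta)\log(e+T\Delta^2)$. In the second sum, the $k_m\ge2$ form a geometric sequence. Put $k_*=\sqrt{N/\ell}$.

- The terms with $k_m\ge k_*$ sum to at most $2N/k_*=2\sqrt{N\ell}$.
- Terms with $k_m<k_*$ occur only if $\ell<N$. Then $D/k_m^2=\ell e^{\ell-1}(k_*/k_m)^2$, so each term is $\lesssim k_m(\ell+\log(k_*/k_m))$. Their sum is $\lesssim k_*\ell=\sqrt{N\ell}$.

This gives the second expression in $\Psi$.

For the first expression, apply the same accounting only to cycles with $\varepsilon_m\ge N/\sqrt T$, using $w(\mathcal K_m)^2\le N$. These cycles and their failures cost $\lesssim N\sqrt T$. If they are all accurate, each later round costs at most $N/\sqrt T$. This proves Theorem 3. ∎

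### 5.2 Regret of CC-LP

Every stage has $M\le\tau\le\max\{M,T^2\}$ and explores in at most $1+\log_2\tau$ cycles. Together with Lemma 3, this gives the operation count. For the regret we may assume $\Delta\ge1/T$, since otherwise the bound is trivial.

**Checking errors:** At most $T$ comparisons are started. Let $E$ be the event that in each of them, for every $n\le T$, the average difference over $n$ pairs is at distance less than $2\sqrt{\Lambda/n}$ from its mean. Then $\Pr(E^c)\le2T^2e^{-\Lambda}=2/T$, so $E^c$ contributes at most $2$ to the regret. On $E$, a vertex that beats all its neighbors is $x^*$, and exploitation costs nothing.

**Failed searches:** A search contains an inaccurate cycle with probability at most $(1+\log_2\tau)\tau^{-8}\le\tau^{-7}$. The search and check of any stage last
$$\lesssim N^2\tau^2\log\tau+N\Lambda\tau^2\lesssim\Lambda\tau^5$$
rounds. So stages with an inaccurate cycle contribute $\lesssim\Lambda\sum_i\tau_i^{-2}\lesssim\Lambda$.

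**Accurate searches:** By Lemma 3, an accurate search costs
$$\lesssim\frac{N\log\tau}\Delta\sum_m\min\{k_m,N/k_m\}\lesssim\frac{N^{3/2}\log\tau}\Delta.$$
It can return only $x^*$, and it does so if $\tau\ge1/\Delta$.

On $E$, a neighbor with loss $d\ge\Delta$ is beaten within $\lceil16\Lambda/d^2\rceil$ pairs, provided the limit on pairs allows it. Its comparison costs $\lesssim\Lambda\min\{1/d,\tau^2d\}\le\Lambda\min\{1/\Delta,\tau\}$. The whole stage therefore costs
$$\lesssim N^{3/2}\Delta^{-1}\log\tau+N\Lambda\min\{1/\Delta,\tau\}. \tag{9}$$
If $\tau\ge1/\Delta$, the stage reaches exploitation.

Let $i_*$ be the first index with $\tau_{i_*}\ge1/\Delta$. Then $\tau_{i_*}\le\max\{M,\Delta^{-2}\}$. Since $\log\tau_i$ doubles at each stage, the sum of (9) over $i\le i_*$ is within the claimed bound.

On $E$, a stage $i>i_*$ is reached only if the previous search was inaccurate. This has probability at most $\tau_{i-1}^{-7}=\tau_i^{-7/2}$, so these stages add $\lesssim(N^{3/2}+N\Lambda)/\Delta$. For the same reason, the final fixed arm is used on $E$ with probability at most $T^{-7}$. This proves Theorem 4. ∎

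## 6 Polyhedra with Few Inequalities

### 6.1 Simple polytopes: proof of Theorem 2(a)

In Theorem 1 each hard vertex had its own facets. Now exponentially many vertices must share $2N+1$ facets, and every edge leaving one of them must still be long. We arrange that along each such edge one slack increases at unit rate, while no slack decreases faster than $O(\sqrt{\log N/N})$.

Let $K$ be a large absolute constant. Put $n=20\lfloor N/(20K)\rfloor$, so that $Kn\le N\le2Kn$ for large $N$. Put $u=1+\sqrt{2.05\log K}$. Let $W$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. With a constant $L$ chosen below, define
$$y(z)=u\mathbf 1+(20I-W)z,\qquad\mathcal C=\{z:\ z\ge0,\ \ y(z)\ge0,\ \ \mathbf 1'(z+y(z))\le LN\}.$$

For $S\subset[N]$ with $|S|=n$, split the first $2N$ slacks into
$$f=(y_S,z_{S^c}),\qquad h=(z_S,y_{S^c}).$$
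If $20I-W_{SS}$ is invertible, then $f$ is a system of affine coordinates, and we can write $h=h^0+\Gamma f$. Let $\kappa=C_2\sqrt{\log n/n}$, with $C_2$ a large constant. Call $S$ *good* if $20I-W_{SS}$ is invertible and
$$h^0\ge\tfrac14\mathbf 1,\qquad h^0_S\le\tfrac32\mathbf 1,\qquad|\Gamma_{ij}|\le\kappa\ \ (i\ne j),\qquad-\kappa\le\Gamma_{ii}\le25.$$

**Lemma 4.** *If $K$ is large enough, then for all large $N$ each $S$ is good with probability at least $K^{-0.52n}$.*

**Lemma 5.** *There are $C_3,\eta>0$, depending only on $K$, such that for large $N$ the following holds with probability at least $1-K^{-n}$. We have $\|W\|\le C_3$, and for all disjoint $I,J\subset[N]$ with $|I|=0.65n$ and $|J|=0.75n$,*
$$\|W_{JI}x-t\mathbf 1\|\ge\eta\,(\|x\|^2+nt^2)^{1/2}\qquad(x\in\mathbb R^I,\ t\in\mathbb R). \tag{10}$$

**Many vertices.** Since $\binom Nn\ge K^n$, the two lemmas yield a matrix $W$ that satisfies Lemma 5 and has at least $K^{0.48n}/2$ good sets. Fix this matrix.

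A given set meets at most $2^n\binom N{0.4n}\le2^n(5eK)^{0.4n}$ sets in $0.6n$ or more elements. For large $K$, greedy selection therefore gives at least $2e^n$ good sets whose pairwise intersections have size at most $0.6n$.

**Gap.** For a good set $S$, let $z^S$ be the point with $f=0$. Choose $L=u+33+2C_3$, so that the last inequality has slack at least $N$ at $z^S$. Then $z^S$ is a nondegenerate vertex of $\mathcal C$. It is the unique minimizer of the affine function $g_S=\mathbf 1'f$.

Suppose $z\in\mathcal C$ has $g_S(z)<1/(4\kappa)$. Then $h>0$ at $z$. Also $\mathbf 1'(z+y)$ exceeds its value at $z^S$ by at most $(26+N\kappa)g_S(z)<N$. So only rows of $f$ can be tight at $z$, and $z$ is a vertex only if $z=z^S$. The gap is therefore at least $1/(4\kappa)$.

**Radius.** For disjoint $I$ and $J$, the definition of $y$ gives
$$W_{JI}z_I-u\mathbf 1=20z_J-y_J-W_{JI^c}z_{I^c}. \tag{11}$$
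Given $z\in\mathcal C$, let $I$ index the $0.65n$ largest values of $z_j+y_j$. Let $J$ be any $0.75n$ other indices. Outside $I$ we have $z_j+y_j\le LN/(0.65n)=O(1)$, so the right side of (11) has norm $O(\sqrt N)$. By (10), $\|z\|=O(\sqrt N)$. The gradient of $g_S$ also has norm $O(\sqrt N)$.

**Separation.** Put $\zeta=\min\{1/20,\ \eta/(22+C_3)\}$. Suppose that $g_S(z)+g_{S'}(z)\le\zeta^2n$ for two selected sets and some $z\in\mathcal C$. Then
$$\sum_{j\notin S\cap S'}z_j+\sum_{j\in S\cup S'}y_j\le\zeta^2n.$$
Call $j$ exceptional if it contributes a term larger than $\zeta$. There are at most $0.05n$ exceptional indices.

The symmetric difference of $S$ and $S'$ has at least $0.8n$ elements. Choose a set $J$ of $0.75n$ of them that are not exceptional. Choose $I$ of size $0.65n$, disjoint from $J$, that contains $S\cap S'$ and all exceptional indices.

Then $\|z_{I^c}\|\le\zeta\sqrt n$ and $\|y_J\|\le\zeta\sqrt n$. So the right side of (11) has norm at most $(21+C_3)\zeta\sqrt n<\eta\sqrt n$. This contradicts (10) with $t=u\ge1$. Hence $g_S+g_{S'}>\zeta^2n$ on $\mathcal C$.

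Finally, divide $\mathcal C$ and the vectors $-\nabla g_S$ by a large multiple of $\sqrt N$. We obtain a $(\gamma,a,n)$-family with $\gamma\gtrsim1/\sqrt{N\log N}$ and $a\gtrsim1$. Parts (b) and (a) of Lemma 1 finish the proof. ∎

### 6.2 Degenerate polytopes: proof of Theorem 2(b)

Fix a large power of two $q$ with $\log_2q>10/\eta$. By the Gilbert–Varshamov bound there is a binary linear code $\mathcal G$ of length $q$, dimension $q/4$ and distance at least $d=q/8$.

Let $N=q^t$ and index the coordinates by $[q]^t$. Let $\mathcal V$ be the tensor code, whose words are the binary arrays that restrict to a word of $\mathcal G$ on every axis-parallel line. It has $2^{N4^{-t}}$ words.

Let $\mathcal C$ be the set of $x\in[0,1]^N$ such that
$$\sum_{j\in\mathcal L}|x_j-c_j|\ge d\,|x_i-c_i|$$
for every axis-parallel line $\mathcal L$, every $i\in\mathcal L$ and every word $c\in\mathcal G$ written along $\mathcal L$. These constraints are linear on the cube. There are $2N+tN2^q$ inequalities in all. The center of the cube satisfies them strictly, and every $v\in\mathcal V$ satisfies them and is a vertex.

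Fix $v\in\mathcal V$ and $x\in\mathcal C$. Start at a coordinate where $|x_i-v_i|$ is largest. Apply the constraints with $c=v|_{\mathcal L}$ in each of the $t$ directions in turn, each time at all coordinates reached so far. This gives
$$\|x-v\|_1\ge d^t\|x-v\|_\infty.$$

If $x$ is another vertex, some row is tight at $x$ and not at $v$. Its slack at $v$ is a positive integer, and its coefficients have absolute sum at most $2q$. Hence $\|x-v\|_\infty\ge1/(2q)$.

Scale $\mathcal C$ by $N^{-1/2}$ and take $\phi_v=(2v-\mathbf 1)/\sqrt N$. The loss of the scaled point $x/\sqrt N$ is $\|x-v\|_1/N$. Distinct words of $\mathcal V$ are at $\ell_1$ distance at least $d^t$. For large $t$ we thus have a family with
$$\gamma=8^{-t}/(2q),\qquad a=8^{-t}/2,\qquad\mu=N4^{-t}/2.$$
For large $t$ the hypotheses of Lemma 1(a) hold, and it gives
$$R_T\ge\frac{N^2\,2^{-10t}}{128\,q\,\Delta}\ge\frac{N^{2-\eta}}\Delta.\qquad∎$$

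## 7 Conclusion

We determined the minimax gap-dependent regret of linear bandits on polyhedra in terms of the dimension, the gap, the horizon and the degree of the optimal vertex. At the optimal order $1/\Delta$, the linear dependence on $N$ sought in [1] holds for the coefficient of $\log T$ but cannot hold for the whole regret. For nondegenerate programs the correct order is $N^{3/2}$, and it is attained efficiently up to a logarithm.

Our policies use the horizon and a bound on the noise level. We do not know whether the factor $\sqrt{\log N}$ in Theorem 2(a) can be removed, or whether the optimal rate can be attained efficiently at degenerate vertices.

## Appendix

### Proof of Lemma 1

**Part a.** Put $\varepsilon=\max\{\Delta/\gamma,\ \mu/\sqrt T\}\le1/2$ and $n=\lfloor\mu^2/\varepsilon^2\rfloor\le T$. Each $\theta\in\varepsilon\Phi$ has $g_\theta\le1$ and gap at least $\Delta$.

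Let $P_\theta$ be the law of the first $n$ rounds. Its density with respect to $P_0$ is
$$L(\theta)=\exp\sum_{t\le n}\big(r_t\,\theta'x_t-(\theta'x_t)^2/2\big).$$
Let $Q$ be the mixture of these laws over the parameter $\sigma G$, where $\sigma^2=\varepsilon/\sqrt n$. Shift the Gaussian and apply Jensen's inequality. For $\|\theta\|\le\varepsilon$ this gives
$$\frac{dQ}{dP_0}=\mathbb E_G\Big[L(\theta+\sigma G)\,e^{-\theta'G/\sigma-\|\theta\|^2/2\sigma^2}\Big]\ge L(\theta)\,e^{-n\sigma^2/2-\varepsilon^2/2\sigma^2}\ge L(\theta)e^{-\mu}.$$
Thus $P_\theta\le e^\mu Q$.

Let $E_\phi$ be the event that $g_\phi(x_t)<a$ in more than half of the first $n$ rounds. These events are disjoint, so $\sum_\phi P_{\varepsilon\phi}(E_\phi)\le e^\mu$. Some $\phi$ therefore has $P_{\varepsilon\phi}(E_\phi)\le1/2$. For $\theta=\varepsilon\phi$ we get $R_T\ge n\varepsilon a/4\ge a\mu^2/(8\varepsilon)$.

**Part b.** Decrease the entries of $b$ by small generic amounts. No $N+1$ of the hyperplanes then meet, so the new polytope is simple. As the perturbation tends to zero, each new vertex tends to the old vertex defined by the same $N$ rows. A nondegenerate old vertex is the limit of exactly one new vertex. The bounds on gaps and separation follow by continuity. ∎

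### Proof of Lemma 2

The set $\mathcal K_m$ lies in the unit ball, so its width is at most $\sqrt N$.

For the other bound, write $k=k_m$, $h=\lceil k^2\rceil$ and $u_i=V^{-1/2}(y_i-x^*)$. Fix $x\in\mathcal C_m$ and put $p=V^{-1/2}(x-x^*)$. Then $\|p\|\le2$ and $\|u_i\|\le2$. By (8), $p=\sum_i\lambda_iu_i$ with $\sum_i\lambda_i\le k$.

Let $Z$ be the average of $h$ independent vectors, each equal to $ku_i$ with probability $\lambda_i/k$ and to $0$ otherwise. Then $\mathbb EZ=p$ and $\mathbb E\|Z\|^2\le4+4k^2/h\le8$. The values of $Z$ lie in a set $\mathcal Z\ni0$ that does not depend on $x$, and
$$|\mathcal Z|\le\binom{D+h}h\le\big(e(1+D/h)\big)^h.$$
With the convention $0/0=0$,
$$G'p=\mathbb E_ZG'Z\le\sqrt8\,\max_{z\in\mathcal Z}G'z/\|z\|.$$
Width is invariant under translation, so $w(\mathcal K_m)^2\le16\log|\mathcal Z|\lesssim k^2\log(e+D/k^2)$. ∎

### Proof of Lemma 3

**Substitutions.** In the coordinates of the spanner, $\det V$ starts at $2^N$. At all times $\operatorname{tr}V\le8N^2$, so $\det V\le(8N)^N$. Each substitution multiplies the determinant by at least $5/2$. Hence there are at most $2N\log(4N)$ substitutions and at most $9N^2$ passes through the loop.

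**Accuracy when $k\le\sqrt N$.** At termination, $\|V^{-1/2}(p_j-q_j)\|\le4$ for all $j$. By (5) and a union bound, with probability at least $1-\delta$,
$$\sup_{p,q\in\mathcal K_m}\xi'(p-q)\le2k\max_j|\xi'V^{-1/2}(p_j-q_j)|\le8k\sqrt{2\log(2M/\delta)}\le\beta_m.$$

**Accuracy when $k>\sqrt N$.** Put $h_V(G)=\max_{x\in\mathcal C_m}|G'V^{-1/2}x|$. The loop stops only if $h_V(G_i)\le2\|G_i\|$ for all $i\le H$. If the current $V$ has $\Pr(h_V(G)\le2\|G\|)<3/4$, this happens with probability at most $(3/4)^H\le\delta/(18N^2)$.

By Markov's inequality, $\Pr(\|G\|>2\sqrt N)\le1/4$. So with probability at least $1-\delta/2$, the final $V$ satisfies
$$\Pr\big(h_V(G)\le4\sqrt N\big)\ge1/2.$$
The median of $|G'p|$ exceeds $2\|p\|/3$, so every $p\in\mathcal K_m$ then has $\|p\|\le6\sqrt N$. Thus $h_V$ is $6\sqrt N$-Lipschitz. By the Gaussian Poincaré inequality, its mean is within $6\sqrt N$ of its median, and $w(\mathcal K_m)\le10\sqrt N$. Now apply (6) with $\delta/2$.

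**The value of (4).** Index the $N$ edges at $x^*$ by the tight rows, so that edge $j$ leaves row $j$ and keeps the others tight. For these rows set
$$c_j=1/s_j(y_j),\qquad P_j=c_jy_j,\qquad Q_j=c_jx^*,$$
and set the variables of all other rows to zero.

Applying $a_j'$ to (2) gives $\lambda_j=c_js_j(x)$. So $x-x^*=\sum_js_j(x)(P_j-Q_j)$ on $\mathcal C$. Comparing linear parts gives $\sum_j(Q_j-P_j)a_j'=I$. By (8), this solution is feasible with $k=k_m$. ∎

### Proof of Lemma 4

Let $e=\mathbf 1/\sqrt n\in\mathbb R^S$. By orthogonal invariance,
$$W_{SS}=\alpha ee'+ev'+ve'+W^\perp,$$
where the three components are independent. Here $\alpha\sim\mathcal N(0,2/n)$, the vector $v$ is Gaussian on $e^\perp$ with covariance $I/n$, and $W^\perp$ is a Gaussian symmetric operator on $e^\perp$ with the same normalization as $W$.

**Step 1: inverting the block.** Let $E_1$ be the event
$$\|v\|\le2,\qquad\|W^\perp\|\le3,\qquad u+21\le\alpha\le u+22.$$
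The first two conditions hold with probability $1-o(1)$. So $\Pr(E_1)\ge e^{-n(u+22)^2/4}$ for large $n$.

On $E_1$, let $R_0=(20I-W^\perp)^{-1}$ on $e^\perp$, extended by $R_0e=0$. Put $r=R_0v$ and $\rho=\alpha-20+v'r$. Then
$$0\preceq R_0\preceq I/17,\qquad\|r\|\le1/8,\qquad u+1\le\rho\le u+3.$$
Direct multiplication shows that
$$R:=(20I-W_{SS})^{-1}=R_0-(e+r)(e+r)'/\rho.$$
We may assume $u\ge3$, so $\|R\|\le1$ and $1/2\le u/\rho\le1$.

Write $X=W_{S^cS}$. Solving for $h$ in terms of $f$ gives
$$h^0_S=\frac u\rho\sqrt n\,(e+r),\qquad h^0_{S^c}=u\mathbf 1-Xh^0_S,\qquad\Gamma=\begin{pmatrix}R&RX'\\-XR&\ 20I-W_{S^cS^c}-XRX'\end{pmatrix}.$$

**Step 2: the coordinates in $S$.** Let $E_2$ be the event $\|r\|_\infty\le4\|r\|/\sqrt n$. Given $E_1$, the direction of $r$ is uniform in $e^\perp$. It therefore has the law of the normalized projection onto $e^\perp$ of a standard Gaussian vector in $\mathbb R^S$.

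With probability at least $7^{-n}$, the first half of the coordinates of that Gaussian vector lie in $[1/2,1]$ and the second half lie in $[-1,-1/2]$. Its projection then has supremum norm at most $2$ and Euclidean norm at least $\sqrt n/2$. Hence $\Pr(E_2\mid E_1)\ge7^{-n}$.

On $E_1\cap E_2$,
$$\tfrac14\mathbf 1\le h^0_S\le\tfrac32\mathbf 1,\qquad\|h^0_S\|^2\le\tfrac{65}{64}n,\qquad-\tfrac9{4n}\le R_{ii}\le1.$$

**Step 3: off-diagonal entries of $R$.** Condition on $E_1\cap E_2$ and on $r$. The law of $R$ is still invariant under conjugation by orthogonal maps that fix $e$ and $r$.

Let $\mathcal H=\operatorname{span}(e,r)^\perp$. Write each coordinate vector as $e_i=p_i+q_i$, with $q_i\in\mathcal H$ and $p_i\perp\mathcal H$. By $E_2$, $\|p_i\|^2\le17/n$. So for $i\ne j$,
$$R_{ij}=q_i'Rq_j+O(n^{-1/2}),\qquad q_i'q_j=-p_i'p_j=O(1/n).$$

Let $\bar R\in[-1,1]$ be the normalized trace of the compression of $R$ to $\mathcal H$. For fixed $q\in\mathcal H$, invariance shows that $q'Rq-\bar R\|q\|^2$ has the law of $\|q\|^2(\omega'R\omega-\bar R)$, where $\omega$ is an independent uniform unit vector in $\mathcal H$. The function $\omega\mapsto\omega'R\omega$ is 2-Lipschitz and has mean $\bar R$. By concentration on the sphere, its deviation is $O(\sqrt{\log n/n})$ except with probability $n^{-3}$.

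Apply this to all vectors $q_i\pm q_j$ and polarize. With conditional probability $1-o(1)$, we get $|R_{ij}|\le\kappa$ for all $i\ne j$.

**Step 4: the coordinates outside $S$.** Fix $W_{SS}$ with all the properties above. The rows $X_j$ of $X$ are independent $\mathcal N(0,I/n)$ vectors, and
$$\Pr(X_jh^0_S>u-1)\le\exp\big(-\tfrac{32}{65}\cdot2.05\log K\big)\le1/K.$$
So the event $E_3=\{h^0_{S^c}\ge\mathbf 1\}$ has probability at least $(1-1/K)^N\ge e^{-4n}$.

Given $E_3$, the rows remain independent, and each has density at most $2$ relative to its original law. An event involving at most two rows thus becomes at most four times as likely. The block $W_{S^cS^c}$ is unaffected.

Gaussian tail bounds and a union bound now show the following, with conditional probability $1-o(1)$. All rows satisfy $\|X_j\|\le2$. All entries of $XR$ and $W_{S^cS^c}$, and all off-diagonal entries of $XRX'$, are $O(\sqrt{\log n/n})$. The diagonal entries $20-W_{jj}-X_jRX_j'$ then lie in $[15,25]$, and $S$ is good.

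Combining the four steps,
$$\Pr(S\text{ is good})\ge\tfrac12\exp\Big(-n\Big[\frac{(u+22)^2}4+\log7+4\Big]\Big).$$
The bracket equals $0.5125\log K+O(\sqrt{\log K})$. For large $K$ the probability is therefore at least $K^{-0.52n}$. ∎

### Proof of Lemma 5

By Gaussian concentration of the operator norm, we can choose $C_3$ so that $\Pr(\|W\|>C_3)\le K^{-n}/2$. In the rest of the proof, $C$ denotes constants that depend only on $K$.

Fix $I$, $J$ and a pair $(x,t)$ with $\|x\|^2+nt^2=1$. Since $I$ and $J$ are disjoint, $W_{JI}x-t\mathbf 1$ is Gaussian with mean $-t\mathbf 1$ and covariance $\|x\|^2/n$ times the identity. Let $\eta\le1/8$. On the ball of radius $2\eta$ about the origin, its density is at most $(Cn)^{|J|/2}$:

- If $\|x\|\ge1/2$, this is immediate.
- If $0<\|x\|<1/2$, the mean has norm at least $3/4$. The density on the ball is then at most $(n/2\pi)^{|J|/2}\|x\|^{-|J|}e^{-n/(8\|x\|^2)}$, which obeys the same bound.

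If $x=0$, the vector lies outside the ball. Multiplying by the volume of the ball gives, in all cases,
$$\Pr\big(\|W_{JI}x-t\mathbf 1\|\le2\eta\big)\le(C\eta)^{0.75n}.$$

When $\|W\|\le C_3$, the map $(x,\sqrt n\,t)\mapsto W_{JI}x-t\mathbf 1$ has norm at most $C_3+1$. So it suffices to verify the lower bound $2\eta$ on a net of the unit sphere with mesh $\eta/(C_3+1)$. Such a net has at most $(C/\eta)^{0.65n+1}$ points.

There are at most $4^{2Kn}$ pairs $(I,J)$. The total probability of failure on the nets is at most
$$4^{2Kn}\,(C/\eta)^{0.65n+1}\,(C\eta)^{0.75n}.$$
This is at most $K^{-n}/2$ when $\eta$ is small enough and $n$ is large. ∎
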